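# Simple Agnostic Learning of Low-Degree Polynomials with Membership Queries under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees can be learned from membership queries by Fourier analysis or by multivariate interpolation. The Fourier method tolerates arbitrary errors in the target. Interpolation reaches further classes, such as polynomials over finite fields and Xors of decision trees, but it needs correct answers.

We give an interpolation algorithm that tolerates arbitrary errors. It receives membership queries to *any* boolean function and samples from *any* product distribution. In time $n^{O(k^2/\epsilon^2)}$ it outputs a circuit with error at most $\mathrm{opt}+\epsilon$, where opt is the error of the best polynomial of degree $k$ over $GF(2)$. This is polynomial time for all constants $k$ and $\epsilon$. To our knowledge, this was previously known only for $k\le 3$, even under the uniform distribution. The output hypothesis need not be a low-degree polynomial.

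The result extends to every fixed finite field and to systems of polynomial equations. In the same model we learn Xors of decision trees, Xors of DNF, and polynomial size $AC^0[2]$ circuits in quasipolynomial time with error $(1+\gamma)\,\mathrm{opt}+1/poly(n)$, for every constant $\gamma>0$. The best earlier guarantee we know for these classes in quasipolynomial time is $polylog(n)\cdot\mathrm{opt}$.

## 1 Introduction

Kushilevitz and Mansour [KM93] learned decision trees by searching for large Fourier coefficients, following Goldreich and Levin [GL89]. Bshouty and Mansour [BM95] learned them by interpolation. Their method also learns polynomials with bounded term size over finite fields, and Xors of polynomially many decision trees under constant bounded product distributions.

The two methods behave differently when the target is only close to the class. In *agnostic learning* the target $f$ is arbitrary, and the learner competes with
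$$\mathrm{opt}=\min_{c\in\mathcal C}\Pr_{x\sim D}[c(x)\ne f(x)].$$
The Fourier method learns parities [GL89] and decision trees [GKK08] in this model under the uniform distribution. Interpolation solves linear equations, and one wrong answer can ruin the solution. Moreover, two polynomials of degree $k$ over $GF(2)$ can differ on just a $2^{-k}$ fraction of the inputs. At higher error rates the target no longer singles out a polynomial.

In this paper we make interpolation agnostic. Throughout, the learner has membership queries to $f$ and samples from an unknown product distribution $D$, which need not be constant bounded. The hypothesis is a circuit that makes no queries. We prove the following.

**1.** Polynomials of degree $k$ over $GF(2)$ are learnable with error $\mathrm{opt}+\epsilon$ in time $n^{O(k^2/\epsilon^2)}$. The queries are nonadaptive. The same holds for the solution sets of any number of equations of degree $k$ (Theorem 1).

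Under the uniform distribution, the case $k=1$ is the Goldreich–Levin theorem. Tulsiani and Wolf [TW11] and Briët and Castro-Silva [BC25] treat $k=2$, and Kim, Li and Tidor [KLT23] treat $k=3$. These algorithms find a correlated polynomial phase, which gives agnostic learning by boosting [KK09, F10]. The algorithms we know for larger $k$ need an extra assumption: error below $2^{-k}$ [GKZ08], a large field [STV01], or a target that is itself a polynomial of bounded degree [BHT15]. We assume nothing about the target.

We then pass to other fields.

**2.** Over any fixed finite field, polynomials with at most $k$ variables in each term are learnable with error $\mathrm{opt}+\epsilon$ in time $n^{O(k^2/\epsilon^2)}$. The number of terms and the degree of each variable are unrestricted (Theorem 2).

This is the class whose noiseless learning is studied in [BM95]. Over the binary field we can also move $\epsilon$ out of the exponent.

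**3.** Polynomials of degree $k$ over $GF(2)$ are learnable with error $(1+\gamma)\,\mathrm{opt}+\epsilon$ in time $(n/\epsilon)^{O(k^2/\gamma^2)}$ (Theorem 3).

Since the exponent is polynomial in $k$, we can handle large terms as well.

**4.** Xors of decision trees with $s$ leaves in total are learnable with error $(1+\gamma)\,\mathrm{opt}+\epsilon$ in time $(n/\epsilon)^{O(\log^2(s/\epsilon)/\gamma^2)}$. The same holds for $AC^0[2]$ circuits of size $s$, with a higher power of the logarithm. For every fixed prime $p$, $AC^0[p]$ circuits of size $s$ are learnable with error $\mathrm{opt}+\epsilon$ in time $n^{polylog(s/\epsilon)/\epsilon^2}$ (Theorem 4).

Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK17] obtained error $polylog(n)\cdot\mathrm{opt}$ for $AC^0[p]$ under the uniform distribution in quasipolynomial time. That bound says nothing when opt is a constant. Karchmer [K23] gives agnostic query algorithms for other circuit classes in mildly subexponential time.

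Our results have three limits. The hypothesis is not a low-degree polynomial, so result 1 is weaker than the cited results in that respect. The time for unbounded term size is quasipolynomial. And the hypothesis is good for the given distribution, whereas the hypothesis of [BM95] serves many distributions at once.

The closest earlier technique is that of [CIKK16, CIKK17]. They obtain a learner from a lower bound proof using the design and hybrid argument of Nisan and Wigderson [NW94], and so do we. Our rank inequality is in the style of Smolensky [S87, S93]. We add two ideas.

The first is to compute ranks over a field with about $n$ elements. There the design needs only $O(k^2/\epsilon^2)$ variables, which gives polynomial time. The second is to use a sum of two ranks as a numerical potential in the hybrid argument. On random labels this sum is almost as large as possible, because Reed–Muller codes achieve capacity on the erasure channel [KKM+17]. As a result the hybrid argument loses almost nothing.

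## 2 Multivariate Interpolation and Rank

Let $\mathcal F$ be a finite field of characteristic $p$, and let $\Omega$ be a finite set. A function $\Omega^n\to\mathcal F$ has *term size* at most $k$ if it is a sum of functions that each depend on at most $k$ variables. For $\Omega=\mathcal F=GF(2)$ these are the polynomials of degree at most $k$.

A *$k$-variety* is the set $V\subseteq\Omega^n$ of common zeros of any number of such functions. Let $\chi_V$ be $1$ on $V$ and $-1$ elsewhere. For $g:\Omega^n\to[-1,1]$ define
$$\mathrm{cor}_k(g)=\max_V\big|E_{x\sim D}[g(x)\chi_V(x)]\big|,$$
where $V$ ranges over all $k$-varieties.

We assume $n\ge2$, $k\ge1$ and $0<\epsilon,\gamma\le1/2$. Logarithms are to base 2. Every algorithm succeeds with probability at least $1-\delta$, and the time bounds omit a factor polynomial in $\log(1/\delta)$.

We interpolate in an auxiliary space. Let $Q$ be the least power of $p$ with $Q\ge n$, so $Q<pn$. Let $K=GF(Q)$. For an integer $\ell\ge5$ put
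$$Z=K^\ell,\qquad N=Q^\ell,\qquad r=\lfloor \ell(Q-1)/2\rfloor .$$
Let $R(m)$ be the space of functions $Z\to K$ given by polynomials of total degree at most $m$. It has a basis consisting of the monomials of total degree at most $m$ with all exponents below $Q$.

For $S\subseteq Z$, let $\mathrm{rank}(S)$ be the rank of the matrix of values of the basis of $R(r)$ at the points of $S$. We say that $S$ *determines* $z$ if
$$\mathrm{rank}(S\cup\{z\})=\mathrm{rank}(S).$$
This means that the value at $z$ of every polynomial in $R(r)$ can be interpolated from its values on $S$. Gaussian elimination decides this in time $poly(N)$.

For a labeling $u:Z\to\{-1,1\}$ define
$$\Phi(u)=\mathrm{rank}(u^{-1}(1))+\mathrm{rank}(u^{-1}(-1)).$$
We have $\Phi(-u)=\Phi(u)$. Changing one label lowers one rank by 0 or 1 and raises the other by 0 or 1. Hence
$$|\Phi(u)-\Phi(u')|\le|\{z:u(z)\ne u'(z)\}|.\tag{1}$$

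The next three lemmas show that $\Phi$ is at most about $N/2$ on a labeling defined by a low-degree polynomial, and about $N$ on a random labeling.

**Lemma 1.** We have $\dim R(r)\ge N/2$ and
$$\dim R\big(r+k(Q-1)\big)\le\Big(\frac12+\frac{5k}{\sqrt\ell}\Big)N.$$

**Lemma 2.** Let $L$ be the algebraic closure of $K$. Let $P$ be a polynomial over $L$ in $\ell$ variables of total degree at most $d$, and let $W$ be its set of zeros in $Z$. Then
$$\mathrm{rank}(W)+\mathrm{rank}(Z\setminus W)\le\dim R(r+d).$$

**Proof.** Extend the scalars from $K$ to $L$, which changes no rank or dimension. Consider the linear map that restricts a function in $R(r+d)$ to $W$. Its image contains the restrictions of $R(r)$, so it has dimension at least $\mathrm{rank}(W)$.

Its kernel contains $P\cdot R(r)$. A product $PG$ is the zero function exactly when $G$ vanishes on $Z\setminus W$. Therefore $P\cdot R(r)$ has dimension $\mathrm{rank}(Z\setminus W)$. Adding the dimensions of the image and the kernel gives the result. $\square$

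**Lemma 3.** There is an absolute constant $C_1$ such that a uniformly random labeling $u$ satisfies
$$E[\Phi(u)]\ge\Big(1-\frac{C_1}{\sqrt\ell}\Big)N.$$

Lemmas 1 and 3 are proved in the appendix. Their relative error terms do not depend on $Q$, so $\ell$ can be chosen independently of $n$.

## 3 Simple Algorithm for Boolean Targets

Let $D=D_1\times\cdots\times D_n$. For later use we allow a target $g:\Omega^n\to[-1,1]$. We assume its values are multiples of $2^{-b}$ for some $b=O(\log(1/\epsilon))$, so the random thresholds below need only $b+1$ bits.

Fix distinct $a_1,\dots,a_n\in K$. Read $z\in Z$ as the coefficient vector of a univariate polynomial of degree less than $\ell$, and write $z(a)$ for its value at $a$. A *table* $X$ has an entry $X_{i,a}\in\Omega$ for each $i\le n$ and $a\in K$. It associates with each $z\in Z$ the assignment
$$y_z(X)=\big(X_{1,z(a_1)},\dots,X_{n,z(a_n)}\big).$$
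This is the design of [NW94]. Fix an order $z_1,\dots,z_N$ of $Z$.

The basic algorithm is as follows.

1. Draw a table $X$ with independent entries $X_{i,a}\sim D_i$. This takes $Q$ samples from $D$.
2. Draw independently and uniformly an index $j\in\{1,\dots,N\}$, thresholds $\theta_1,\dots,\theta_N\in[-1,1]$, and a sign $\sigma\in\{-1,1\}$.
3. For $x\in\Omega^n$, let $X^x$ be the table obtained by overwriting $X_{i,z_j(a_i)}$ with $x_i$ for every $i$. Thus $y_{z_j}(X^x)=x$. Query $g$ at all the distinct points $y_{z_m}(X^x)$ with $m<j$ and $x\in\Omega^n$, and store the answers.
4. Output the following hypothesis $h$. On input $x$, it labels the points other than $z_j$:
   - For $m<j$, the label of $z_m$ is $1$ if $\theta_m<g(y_{z_m}(X^x))$, and $-1$ otherwise.
   - For $m>j$, the label of $z_m$ is $1$ if $\theta_m<0$, and $-1$ otherwise.

   Let $S_1$ and $S_{-1}$ be the sets of points with each label. If exactly one set $S_e$ determines $z_j$, then $h(x)=e$. Otherwise $h(x)=\sigma$.

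**Claim 1.** The algorithm asks at most $N|\Omega|^{\ell-1}$ nonadaptive queries. Its running time and the size of $h$ are $poly(N,|\Omega|^\ell)$.

**Proof.** For $m\ne j$, the polynomials $z_m$ and $z_j$ agree at no more than $\ell-1$ of the points $a_i$. So $y_{z_m}(X^x)$ depends on at most $\ell-1$ coordinates of $x$, and we enumerate their values. To evaluate $h$, we look up stored answers and compute four ranks. $\square$

**Claim 2.** Let $V$ be a $k$-variety and $X$ any table. The labeling $v(z)=\chi_V(y_z(X))$ satisfies
$$\Phi(v)\le\Big(\frac12+\frac{5k}{\sqrt\ell}\Big)N.$$

**Proof.** Let $V$ be the set of common zeros of $P_1,\dots,P_t$. Embed $\mathcal F$ in $L$, and choose $\lambda_1,\dots,\lambda_t\in L$ linearly independent over $\mathcal F$. Then $V$ is the zero set of $P=\sum_i\lambda_iP_i$. This function is a sum of $L$-valued functions of at most $k$ variables each.

Substitute $y_z(X)$ into one of these summands. The result is a function of at most $k$ of the field elements $z(a_i)$. Every function $K^k\to L$ is given by a polynomial of degree at most $Q-1$ in each variable, and each $z(a_i)$ is linear in $z$. Hence $P(y_z(X))$ is given by a polynomial in $z$ of total degree at most $k(Q-1)$. Its zero set is $v^{-1}(1)$. Now apply Lemmas 2 and 1. $\square$

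**Claim 3.** For an absolute constant $C\ge1$,
$$E_h\,E_{x\sim D}[g(x)h(x)]\ge\mathrm{cor}_k(g)-\frac{Ck}{\sqrt\ell}.$$

**Proof.** Draw a table $X$ and thresholds as in the algorithm. For $0\le j\le N$ define a labeling $u^{(j)}$ by
$$u^{(j)}(z_m)=1\iff
\begin{cases}
\theta_m<g(y_{z_m}(X)) & \text{if } m\le j,\\
\theta_m<0 & \text{if } m>j.
\end{cases}$$
Let $H_j=E[\Phi(u^{(j)})]$. The labeling $u^{(0)}$ is uniformly random, so Lemma 3 gives
$$H_0\ge(1-C_1/\sqrt\ell)N.\tag{2}$$

Let $\alpha=\mathrm{cor}_k(g)$, and choose $c=\pm\chi_V$ with $E[gc]=\alpha$. Each $y_z(X)$ has distribution $D$. Given $X$, the label $u^{(N)}(z)$ has mean $g(y_z(X))$. So it differs from $c(y_z(X))$ with overall probability $(1-\alpha)/2$. By (1) and Claim 2,
$$H_N\le\Big(\frac12+\frac{5k}{\sqrt\ell}+\frac{1-\alpha}2\Big)N.\tag{3}$$

Now fix $j\ge1$. The labelings $u^{(j-1)}$ and $u^{(j)}$ agree outside $z_j$. Let $S_1,S_{-1}$ be their label classes in $Z\setminus\{z_j\}$. Let $I_e$ be 1 if $S_e$ determines $z_j$ and 0 otherwise, and put $T=I_1-I_{-1}$. If $z_j$ receives label $e$, the value of $\Phi$ is
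$$\mathrm{rank}(S_1)+\mathrm{rank}(S_{-1})+1-I_e=A-\frac{eT}{2},$$
where $A$ does not depend on $e$.

Neither $A$ nor $T$ depends on $\theta_j$. Averaged over $\theta_j$, the label of $z_j$ is $0$ in $u^{(j-1)}$ and $g(y_{z_j}(X))$ in $u^{(j)}$. Therefore
$$H_{j-1}-H_j=\tfrac12\,E\big[g(y_{z_j}(X))\,T\big].$$

If $x\sim D$ is independent of $X$, then $X^x$ has the same distribution as $X$. When $T$ is computed from the table $X^x$, it equals the average of $h(x)$ over $\sigma$. So the last expectation is $E[g(x)h(x)]$, conditioned on the algorithm choosing the index $j$. Averaging over $j$ and using (2) and (3),
$$E[g(x)h(x)]=\frac2N(H_0-H_N)\ge\alpha-\frac{10k+2C_1}{\sqrt\ell}.\qquad\square$$

**Theorem 1.** Let $D$ be any product distribution on $\Omega^n$ and $g$ any target as above. From samples of $D$ and nonadaptive membership queries to $g$, one can find in time $(pn|\Omega|)^{O(k^2/\epsilon^2)}$ a circuit $h:\Omega^n\to\{-1,1\}$ with
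$$E_D[gh]\ge\mathrm{cor}_k(g)-2\epsilon.$$
In particular, if $g$ takes values in $\{-1,1\}$, then $\Pr_D[h\ne g]\le\mathrm{opt}+\epsilon$, where opt is taken over all $k$-varieties and their complements.

**Proof.** Take $\ell=\lceil(2Ck/\epsilon)^2\rceil$ and let $\alpha=\mathrm{cor}_k(g)$. The correlation $E_D[gh]$ from one run is at most 1. By Claim 3 its mean is at least $\alpha-\epsilon/2$. Hence it is at least $\alpha-\epsilon$ with probability at least $\epsilon/4$.

Make $O(\epsilon^{-1}\log(2/\delta))$ independent runs. Estimate all their correlations to within $\epsilon/2$ by querying fresh samples, and return the best. Its correlation is at least $\alpha-2\epsilon$. Claim 1 gives the time bound. For boolean $g$, use $\Pr[h\ne g]=(1-E[gh])/2$. $\square$

A polynomial over $GF(2)$ is determined by its zero set, so this proves result 1.

## 4 From Boolean Targets to Any Finite Field

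For targets with values in $\mathcal F$ we learn a score for each value. The iteration is a standard form of boosting; see [KK09, F10, TTV09].

**Theorem 2.** Let $q=|\mathcal F|$. Let $f:\Omega^n\to\mathcal F$ be any function and $D$ any product distribution. From samples and membership queries, one can find in time $(qn|\Omega|)^{O(k^2q^2/\epsilon^2)}$ a circuit $h$ such that
$$\Pr_D[h\ne f]\le\Pr_D[P\ne f]+\epsilon$$
for every $P:\Omega^n\to\mathcal F$ of term size at most $k$.

**Proof.** Let $\eta$ be a power of $1/2$ with $\epsilon/(16q)<\eta\le\epsilon/(8q)$. For each $a\in\mathcal F$ keep a score $\pi_a:\Omega^n\to[0,1]$, initially zero. Put $g_a=\mathbf 1[f=a]-\pi_a$. Let $h(x)$ be the first $a$, in a fixed order, that maximizes $\pi_a(x)$.

In each round, apply Theorem 1 to every $g_a$ to find $\tau_a$ with
$$E[g_a\tau_a]\ge\mathrm{cor}_k(g_a)-\eta.$$
For each $a$ and each $\tau\in\{\tau_a,\,-\mathbf 1[h=a]\}$, estimate $E[g_a\tau]$ to within $\eta$. If all the estimates are below $2\eta$, output $h$. Otherwise choose one pair $(a,\tau)$ whose estimate is at least $2\eta$, and replace $\pi_a$ by $\pi_a+\eta\tau$, truncated to $[0,1]$. The scores remain multiples of $\eta$.

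The quantity $\sum_aE[g_a^2]$ starts at 1. At an update, $E[g_a\tau]\ge\eta$, and truncation cannot increase $|g_a|$. So the quantity falls by at least $2\eta^2-\eta^2=\eta^2$, and there are at most $\eta^{-2}$ updates. The scores at any point can be computed by replaying these updates. This gives the time bound.

When the algorithm stops, all the estimated expectations are below $3\eta$. Thus $\mathrm{cor}_k(g_a)\le4\eta$ for every $a$. Both $V=\{x:P(x)=a\}$ and $\Omega^n$ are $k$-varieties, and $\mathbf 1_V=(\chi_V+\chi_{\Omega^n})/2$. Hence $E[g_a\mathbf 1_V]\le4\eta$. Summing over $a$, and then using the choice of $h$ and the tests $-\mathbf 1[h=a]$, we get
$$\begin{aligned}
\Pr[f=P]&\le E[\pi_{P(x)}(x)]+4q\eta\\
&\le E[\pi_{h(x)}(x)]+4q\eta\\
&\le\Pr[f=h]+7q\eta.
\end{aligned}$$
Since $7q\eta\le\epsilon$, the theorem follows. $\square$

## 5 Small Error over the Binary Field

Over $GF(2)$, adding copies of a polynomial on disjoint variables preserves its degree. We use this to magnify a small error before applying Theorem 1.

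Write boolean functions with values $\pm1$. For $x^1,\dots,x^t\in\{0,1\}^n$ define
$$f_t(x^1,\dots,x^t)=f(x^1)\cdots f(x^t).$$
The following lemma is an algorithmic form of Levin's proof of the Xor lemma [L87, GNW11]. The appendix contains a proof.

**Lemma 4.** Suppose we are given samples from $D$, queries to $f$, a circuit $H$ with values $\pm1$, and numbers $\beta,\lambda\in(0,1]$ with $\beta^t\ge1/4$. In time polynomial in $t$, $n$, $1/\lambda$ and the size of $H$, we can produce a list of circuits with the following guarantee. If $E_{D^t}[Hf_t]\ge\beta^t$, then some $h$ in the list has $E_D[hf]\ge\beta-\lambda$.

**Theorem 3.** Let $f$ be any boolean function and $D$ any product distribution on $\{0,1\}^n$. From samples and membership queries, one can find in time $(n/\epsilon)^{O(k^2/\gamma^2)}$ a circuit with error at most $(1+\gamma)\,\mathrm{opt}+\epsilon$. Here opt is the error of the best polynomial of degree at most $k$ over $GF(2)$.

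**Proof.** Put $\mu=\gamma/100$. Start a list with a hypothesis of error at most $\mathrm{opt}+\gamma/4$, obtained from Theorem 1.

For each $t\le\lceil1/\epsilon\rceil$, apply Theorem 1 to $f_t$ under the product distribution $D^t$, obtaining a circuit $H$ with
$$E[Hf_t]\ge\mathrm{cor}_k(f_t)-\mu.$$
Apply Lemma 4 to $H$ with $\lambda=\mu/t$, once for each multiple $\beta\in(0,1]$ of $\mu/t$ with $\beta^t\ge1/4$. Add all the resulting circuits to the list. Finally, estimate all their errors to within $\epsilon/4$ and output the best circuit. The time is as claimed. It remains to find a circuit in the list with error at most $(1+\gamma)\,\mathrm{opt}+\epsilon/2$.

If $\mathrm{opt}>1/4$, the first hypothesis suffices. Otherwise let $\beta_0=1-2\,\mathrm{opt}$ and
$$t=\min\{\lceil1/\epsilon\rceil,\ \lfloor1/(4\,\mathrm{opt})\rfloor\},$$
where the second entry is infinite if $\mathrm{opt}=0$. Then $\beta_0^t\ge1/2$ and $1/t\le\epsilon+8\,\mathrm{opt}$. The sum of $t$ disjoint copies of the best polynomial has degree at most $k$, so $\mathrm{cor}_k(f_t)\ge\beta_0^t$.

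Let $\beta$ be the largest multiple of $\mu/t$ not exceeding $\beta_0(1-4\mu/t)$. Then
$$\beta^t\le\beta_0^te^{-4\mu}\le\beta_0^t-\mu\le E[Hf_t].$$
Since $\beta_0\ge1/2$, we also have $\beta\ge\beta_0(1-6\mu/t)$, and so $\beta^t\ge1/4$. Lemma 4 therefore supplies a circuit whose correlation with $f$ is at least $\beta-\mu/t\ge\beta_0-6\mu/t$. Its error is at most
$$\mathrm{opt}+3\mu/t\le\mathrm{opt}+3\mu(\epsilon+8\,\mathrm{opt})\le(1+\gamma)\,\mathrm{opt}+\epsilon/2.\qquad\square$$

## 6 Agnostic Learning of Xors of Decision Trees and Circuits

Under a constant bounded product distribution, large terms are rarely satisfied, as used in [BM95]. To treat all product distributions and deeper circuits, we use the approximation theorem of Razborov and Smolensky.

Consider circuits with AND, OR, NOT and $\mathrm{MOD}_p$ gates of unbounded fan-in. The size $s\ge2$ bounds the number of gates other than NOT gates.

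**Fact** [R87, S87]. For every such circuit of depth $\Delta$, every distribution on $\{0,1\}^n$ and every $\eta\in(0,1/2]$, some polynomial over $GF(p)$ of degree at most $((p-1)\lceil\log(s/\eta)\rceil)^\Delta$ differs from the circuit with probability at most $\eta$. For $p=2$, the exponent $\Delta$ can be replaced by the largest number of AND and OR gates on a path.

**Theorem 4.** For any boolean target and any product distribution on $\{0,1\}^n$, the following hold given samples and membership queries.

(a) Fix a prime $p$ and a depth $\Delta$. Circuits of size $s$ are learnable with error $\mathrm{opt}+\epsilon$ in time
$$n^{O(\log^{2\Delta}(s/\epsilon)/\epsilon^2)}.$$

(b) Let $p=2$ and fix $e\ge1$. Circuits of size $s$ with at most $e$ AND and OR gates on each path are learnable with error $(1+\gamma)\,\mathrm{opt}+\epsilon$ in time
$$(n/\epsilon)^{O(\log^{2e}(s/\epsilon)/\gamma^2)}.$$

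**Proof.** Apply the Fact to the best circuit with $\eta=\epsilon/4$, and let $k$ be the resulting degree bound. The classifier that tests whether the polynomial is zero has error at most $\mathrm{opt}+\epsilon/4$. Now apply Theorem 1 for (a) and Theorem 3 for (b), each with additive error $\epsilon/2$. $\square$

A decision tree is the Xor of the terms of its accepting paths. So Xors of decision trees fall under (b) with $e=1$, even if the nodes test parities. The same is true of polynomials with $s$ nonmonotone terms. Xors of arbitrary DNF fall under (b) with $e=2$. This proves result 4.

## 7 Appendix

**Proof of Lemma 1.** Let $Y$ be the sum of $\ell$ independent uniform elements of $\{0,\dots,Q-1\}$. Counting basis monomials gives $\dim R(m)=N\Pr[Y\le m]$.

The integers $Y$ and $\ell(Q-1)-Y$ have the same distribution. At least one of them is at most $r$, and they cannot both be less than $r$. Hence
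$$\Pr[Y<r]\le1/2\le\Pr[Y\le r].$$
This proves the first assertion.

Each summand has standard deviation $\nu\ge(Q-1)/\sqrt{12}$ and lies within $(Q-1)/2$ of its mean. So its third absolute central moment is at most $\sqrt3\,\nu^3$. By the Berry–Esseen theorem, the distribution function of $Y$ is everywhere within $\sqrt{3/\ell}$ of the normal one with the same mean and variance. Therefore
$$\Pr[r\le Y\le r+k(Q-1)]\le\frac{k(Q-1)}{\nu\sqrt{2\pi\ell}}+2\sqrt{\frac3\ell}\le\frac{5k}{\sqrt\ell}.\qquad\square$$

**Proof of Lemma 3.** We follow the argument of [KKM+17]. For a family $\mathcal A$ of subsets of an $M$-element set, let $\mu_t(\mathcal A)$ be its probability when each element is included independently with probability $t$. We use the following theorem of Friedgut and Kalai [FK96].

*There is an absolute constant $c$ with the following property. Let $\mathcal A$ be closed under supersets and invariant under a transitive permutation group, and let $0<\eta<1/2$. If $\mu_t(\mathcal A)>\eta$, then $\mu_{t'}(\mathcal A)>1-\eta$ whenever $t+c\log(1/\eta)/\log M\le t'\le1$.*

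Let $\mathcal A$ be the family of subsets of $Z\setminus\{0\}$ that determine $0$. It is closed under supersets. Invertible linear maps of $Z$ preserve $R(r)$, so they preserve $\mathcal A$, and they act transitively on $Z\setminus\{0\}$. Put $\varphi(t)=1-\mu_t(\mathcal A)$.

Let $S_t$ contain each point of $Z$ independently with probability $t$. Translations also preserve $R(r)$. So for every $z$, the probability that $S_t\setminus\{z\}$ does not determine $z$ is $\varphi(t)$. Differentiating one coordinate at a time,
$$\frac d{dt}E[\mathrm{rank}(S_t)]=\sum_{z\in Z}E\big[\mathrm{rank}(S_t\cup\{z\})-\mathrm{rank}(S_t\setminus\{z\})\big]=N\varphi(t).\tag{4}$$
Integrating and using Lemma 1 gives
$$\int_0^1\varphi(t)\,dt=\dim R(r)/N\ge1/2.$$

Let $\eta=1/\sqrt\ell$ and $w=c\log(1/\eta)/\log(N-1)$. Since $N\ge2^\ell$, we have $w=O(\log\ell/\ell)=O(1/\sqrt\ell)$.

Suppose $\varphi(t_0)<1-\eta$ for some $0\le t_0<1/2-w-\eta$. The theorem gives $\varphi(t)<\eta$ for all $t\ge t_0+w$. Then $\int_0^1\varphi\le t_0+w+\eta<1/2$, a contradiction. So $\varphi(t)\ge1-\eta$ for all $t<1/2-w-\eta$, and (4) yields
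$$E[\mathrm{rank}(S_{1/2})]\ge(1/2-w-2\eta)N.$$
Both label classes of a uniformly random labeling are distributed as $S_{1/2}$. Thus $E[\Phi(u)]\ge(1-2w-4\eta)N$. $\square$

**Proof of Lemma 4.** Put $\kappa=\lambda/20$. For a prefix $w=(x^1,\dots,x^j)$ with $0\le j\le t$, define
$$v_j(w)=E\Big[H(w,x^{j+1},\dots,x^t)\prod_{i>j}f(x^i)\Big],$$
where $x^{j+1},\dots,x^t$ are drawn independently from $D$. For $j<t$,
$$v_j(w)=E_{x\sim D}[f(x)\,v_{j+1}(w,x)].\tag{5}$$

Draw $O((tn+\log(2/\delta))/\kappa^2)$ tuples from $D^t$, query $f$ on their components, and store the results. Let $\tilde v_j(w)$ be the corresponding empirical average over the stored suffixes. It can be computed without further queries. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|\tilde v_j-v_j|\le\kappa$ on all prefixes. Assume this holds.

Call a prefix $w$ of length $j$ *high* if $|\tilde v_j(w)|\ge\beta^{t-j}-\kappa$. If $E[Hf_t]\ge\beta^t$, the empty prefix is high.

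Start with the empty prefix. While the current prefix $w$ has length less than $t-1$, draw $O(\kappa^{-1}\log(2t/\delta))$ points $x$ from $D$. If $(w,x)$ is high for one of them, move to that prefix. Otherwise stop.

Let $w$ be the final prefix, let $j$ be its length, and put $b=\beta^{t-j-1}\ge1/4$. Since $w$ is high, $|v_j(w)|\ge\beta b-2\kappa$. Except with probability $\delta/2$ over the search,
$$\Pr_{x\sim D}\big[\,|\tilde v_{j+1}(w,x)|>b\,\big]\le\kappa.$$
For $j<t-1$ this holds because no high extension was drawn. For $j=t-1$ it holds because $b=1$.

Let $\psi(x)$ be $\tilde v_{j+1}(w,x)/b$, truncated to $[-1,1]$. Then $E_x|b\psi(x)-v_{j+1}(w,x)|\le2\kappa$. By (5),
$$|E[f\psi]|\ge(\beta b-4\kappa)/b\ge\beta-16\kappa.$$

Divide $[-1,1]$ into $\lceil2/\kappa\rceil$ equal intervals. For each midpoint $\theta$, let $h_\theta(x)=1$ if $\theta<\psi(x)$ and $-1$ otherwise. The average of these functions is everywhere within $\kappa$ of $\psi$. So one of the circuits $\pm h_\theta$ has correlation at least $\beta-17\kappa\ge\beta-\lambda$ with $f$. Output all of them. $\square$
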